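# How Far Can Interleaving Go? A Square-Root Law for Weighted Round-Robin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interleaved Weighted Round-Robin (IWRR) only reorders the round of Weighted Round-Robin (WRR), yet its strict service curve dominates that of WRR for every flow and all packet sizes. We ask how far reordering can go when cross-traffic is unconstrained. Among cyclic orders with given packet proportions, one that is best for all flows and sizes exists only for two flows or equal weights. We therefore measure an order by its *slowdown*: the factor by which the server must be sped up so that every flow, whatever the sizes, is served as well as under any other order. For $n$ flows and worst-case weights, the smallest slowdown is $(1+o(1))\sqrt n$. It is achieved by an order that also dominates IWRR, whose own slowdown is unbounded. If the maximum packet sizes of the flows are within a factor $\lambda$ of each other, the answer is $\Theta(\min(\lambda,\sqrt n))$, and we find its exact asymptotics when $\lambda/\ln n\to\infty$.

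## I. Introduction

The weights of a round-robin scheduler say how many emission opportunities each flow has in a round. They do not say in which order these come. WRR groups the opportunities of each flow together, whereas IWRR deals them out in cycles [2]. Neither reads packet lengths, so both can be used where the arbiter does not know them [4].

Tabatabaee, Le Boudec and Boyer [1] found the largest strict service curve of IWRR and proved that it dominates that of WRR. This improvement involves no trade-off: no flow loses, for any packet sizes. It is natural to ask whether such improvements can be continued until a best order is reached and, if not, how close one order can come to being best.

We first show that a best order exists only for two flows or equal weights. This leads to the slowdown, which compares one order, chosen from the weights alone, with orders tailored to each flow and each choice of packet sizes.

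Our main result is a construction, the *two-speed table*. It dominates IWRR in the same sense in which IWRR dominates WRR. It has one free offset per flow, and for at least half of all choices of offsets its slowdown is at most
$$\sqrt n+O\big(n^{1/4}\sqrt{\ln n}\big),$$
however large the weights are. Conversely, for some weights every order has slowdown at least $\lfloor\sqrt{n-1}\rfloor$. Both bounds extend to packet sizes of bounded spread. For each individual weight vector, the slowdown of the table is optimal up to a constant factor and an additive $O(\ln n)$. The square root is the cost of not knowing the sizes: when they are known, a factor 3 suffices.

Sections II to IV give the background, the model and earlier work. Section V contains the construction and its guarantees, and Section VI proves the main one. Section VII gives lower bounds and Section VIII gives examples. The remaining proofs are in the Appendix.

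## II. Background

A system offers a flow the *strict service curve* $\beta$ if it outputs at least $\beta(t-s)$ bits of the flow in every interval $(s,t]$ throughout which the flow is backlogged. A larger curve gives smaller delay and backlog bounds [3].

The lower pseudo-inverse of a wide-sense increasing function $f$ is $f^\downarrow(y)=\inf\{x\ge0: f(x)\ge y\}$. If $f$ is right-continuous, then
$$f^\downarrow(y)\le x\iff y\le f(x).\tag{1}$$

We use Bernstein's inequality in the following form. If $Z$ is a sum of independent indicators with mean at most $\mu$, then for $\Lambda>0$,
$$\Pr\big(Z>\mu+\sqrt{2\mu\Lambda}+\Lambda\big)\le e^{-\Lambda}.\tag{2}$$

We write $[x]^+=\max(x,0)$, and $\{x\}$ for the fractional part of $x$.

## III. System Model

The model is that of [1], except that the order of visits is free. There are $n\ge2$ flows with positive integer weights $w_1\le\dots\le w_n$. Packets of flow $j$ have sizes in $[l_j^{\min},l_j]$, where $l_j^{\min}>0$. Arrivals are unconstrained. The aggregate receives a super-additive, Lipschitz-continuous strict service curve $\beta$. The *spread* of the sizes is $\max_j l_j/\min_j l_j$.

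A *table* is a cyclic sequence with $mw_j$ entries of flow $j$, for some integer $m\ge1$ common to all flows. The scheduler visits the entries in turn. At each entry it sends one packet of the flow, unless the queue is empty. Only sending takes time. We allow any $m$ in lower bounds and in the tables we compare against. WRR, IWRR and our construction have $m=1$.

Fix a flow $i$. A *gap* is the possibly empty sequence between two successive entries of $i$. A *$k$-span* is made of $k$ consecutive gaps of the periodically repeated table. Its *load* is the sum of $l_j$ over its entries. We denote by $I_i^T(k)$ the largest load of a $k$-span of table $T$.

For $m=1$ we have $I_i^T(k+w_i)=I_i^T(k)+\sum_{j\ne i}w_jl_j$. IWRR lists, for $C=1,\dots,w_n$, the flows with $w_j\ge C$ in increasing order. By [1, Sec. VI],
$$I_i^{\rm IWRR}(k)=\sum_{j\ne i}\big([w_j-w_i]^++\min(k,w_j)\big)\,l_j,\qquad 1\le k\le w_i.\tag{3}$$

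## IV. State of the Art

The largest strict service curves of WRR and IWRR are given in [3, Sec. 8.2.4] and [1]. Later analyses exploit constraints on cross-traffic and keep the order fixed [4], [5].

Smoother orders have often been proposed, among them list-based WRR [2], Smoothed Round Robin [6] and WF²Q [7]. Related sequences are studied in combinatorics and routing: sequences of small discrepancy [8], balanced sequences [9], billiard sequences [10] and sequences with nearly equal gaps [11], [12]. These works bound the deviation from a fluid or periodic ideal, or optimise a given cost. To our knowledge, none compares one order with all others over all packet sizes.

We borrow several ideas. Merging equally spaced visits gives a billiard sequence, and Kempe, Schulman and Tamuz [11] use independent random phases for it. Rounding to a few significant binary digits appears in perpetual scheduling [13]. Fetik [14] varies the phases of periodic visits to shorten gaps in pinwheel schedules. Theorem 1 is a direct extension of the argument in [1]. Theorem 5 adapts the folklore lower bound for assigning jobs of unknown lengths to machines, and Theorem 6 uses the standard deadline argument behind schedulers such as [7]. The main new results are Theorems 3 and 4.

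## V. Strict Service Curves Beyond IWRR

**Theorem 1 (Strict Service Curve of a Table).** *The largest strict service curve that table $T$ offers to flow $i$ is $\gamma_i^T\circ\beta$, where $\gamma_i^T=(\psi_i^T)^\downarrow$ and*
$$\psi_i^T(x)=x+I_i^T\big(\lfloor x/l_i^{\min}\rfloor+1\big).$$

Comparing tables thus amounts to comparing the numbers $I_i^T(k)$. For given weights and sizes, let $I_i^*(k)=\inf_T I_i^T(k)$. For $1\le\lambda\le\infty$, the *slowdown* of $T$ is
$$\rho_\lambda(T)=\sup\frac{I_i^T(k)}{I_i^*(k)},$$
where the supremum is over all flows $i$, all $k\ge1$ and all sizes of spread at most $\lambda$.

This is the speed-up that $T$ needs in order to match every other table. Indeed, let $s\ge1$. By (1), $\gamma_i^T(sy)\ge\gamma_i^{T'}(y)$ holds for all $y$ if and only if $\psi_i^T\le s\psi_i^{T'}$. The latter holds for all $l_i^{\min}$ if and only if $I_i^T\le sI_i^{T'}$.

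The slowdown of IWRR is unbounded even for two flows. With weights $(w,2w)$, (3) gives $I_1(1)=(w+1)l_2$, whereas repeating the pattern $1,2,2$ gives $2l_2$.

**Theorem 2 (Existence of a Best Table).** *A table with $\rho_\infty(T)=1$ exists if and only if $n=2$ or all weights are equal.*

We now give the construction. Let $d_j$ be the largest power of two not exceeding $\max(1,w_j/n)$. Give flow $j$ a *clock* $c_j$ with speed $v_j$:
$$v_j(x)=d_j\left\lceil \frac{w_j}{d_j}-\{x\}\right\rceil,\qquad c_j(x)=\int_0^x v_j(z)\,dz.\tag{4}$$
Here $x$ is a virtual time in which a round lasts one unit. The speed is $w_j$ rounded up to a multiple of $d_j$ during the first part of the round, and rounded down during the rest. Its average is exactly $w_j$.

Choose *offsets* $\theta_j\in[0,1)$. The *stamps* of flow $j$ are the points $x$ with $c_j(x)\equiv\theta_j \pmod 1$, and $w_j$ of them lie in $[0,1)$. The **two-speed table** has one entry per stamp, in increasing order of stamps, with ties broken by flow index.

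IWRR can be seen as the coarsest version of this rule. If every $d_j$ were $w_n$, clock $j$ would run at speed $w_n$ for $w_j$ cycles and then stop until the next round.

**Theorem 3 (Domination of IWRR).** *For all weights, offsets and packet sizes, the two-speed table $T$ satisfies $\gamma_i^T\ge\gamma_i^{\rm IWRR}$ for every flow $i$.*

Let $\sigma=\sigma(n,\lambda)$ be the positive solution of
$$\Big(1-\frac1\lambda\Big)\frac{\sigma^2}{n-1}+\frac\sigma\lambda=1.\tag{5}$$
In particular $\sigma(n,\infty)=\sqrt{n-1}$. The left-hand side increases with $\sigma$, and substitution shows that $\sigma\ge1$ and
$$\tfrac12\min(\lambda,\sqrt{n-1})\le\sigma\le\min(\lambda,\sqrt{n-1}).$$

**Theorem 4 (Slowdown of the Two-Speed Table).** *Fix any weights, let $\Lambda=9\ln n+8$, and draw the offsets independently and uniformly. With probability at least $1/2$, the two-speed table $T$ satisfies, for all $\lambda\in[1,\infty]$ simultaneously,*
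$$\rho_\lambda(T)\le\sigma+4\sqrt{\sigma\Lambda}+4\Lambda,\tag{6}$$
$$\rho_\lambda(T)\le 9\inf_{T'}\rho_\lambda(T')+4\Lambda,\tag{7}$$
*where $T'$ ranges over the tables for the same weights.*

The offsets are drawn once, when the table is built. The guarantees of a successful table hold for all traffic.

## VI. Proof of Theorem 4

No flow appears in a span much more often than it does on average, apart from one extra entry. The danger is that many light flows have their extra entry in the same span, because exactly those flows could have large packets. Lemma 3 rules this out. A union bound over all spans would depend on the weights. The rounding in (4) avoids this, because flows of comparable weights then pass through only polynomially many configurations.

Whenever $i$ and $k$ are fixed, we write $u_j=kw_j/w_i$ and $M=\max_{j\ne i}l_j$. In any table, a $k$-span contains on average $u_j$ entries of flow $j\neq i$.

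### A. The Best Table for One Flow

**Lemma 1.** $\ \max\big(M,\sum_{j\ne i}u_jl_j\big)\le I_i^*(k)\le M+\sum_{j\ne i}u_jl_j$.

*Proof.* Some span contains an entry of size $M$, and some span has at least the average load. This gives the lower bound.

For the upper bound, lay one round of entries of the other flows end to end, an entry of $j$ having length $l_j$, and repeat it along the real line. Let $G=\sum_{j\ne i}w_jl_j/w_i$. For every integer $r$, insert an entry of $i$ at the first boundary at or after $rG$. Each such entry is displaced by less than $M$, so every $k$-span has load at most $kG+M$. ∎

### B. Properties of the Clocks

**Lemma 2.** *The speeds satisfy the following.*

1. *$v_j/d_j$ is an integer in $[1,2n]$ and changes at most once on $[0,1)$.*
2. *$|v_j-w_j|\le w_j/n$.*
3. *If $j<j'$, then $d_j$ divides $d_{j'}$ and $v_j\le v_{j'}$ everywhere.*

*Proof.* Item 1 follows from $1\le w_j/d_j<2n$. For item 2, if $d_j=1$ then $v_j=w_j$, and otherwise $|v_j-w_j|<d_j\le w_j/n$. In item 3, $d_j\le d_{j'}$ are powers of two. If they are equal, $v_j\le v_{j'}$ follows from (4). Otherwise $w_{j'}\ge nd_{j'}$, so $v_j\le2nd_j\le nd_{j'}\le v_{j'}$. ∎

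Consider a $k$-span of flow $i$ between the stamps $x<x'$, so that $c_i(x')-c_i(x)=k$. Its entries of flow $j$ are the stamps in $(x,x']$ if $j<i$, and those in $[x,x')$ if $j>i$. Their number $N_j$ therefore satisfies
$$N_j\le\lceil c_j(x')-c_j(x)\rceil.\tag{8}$$
By item 2, $c_j(x')-c_j(x)\le\frac{n+1}{n-1}u_j$, hence
$$N_j\le 1+3u_j.\tag{9}$$

### C. Number of Light Flows in a Span

**Lemma 3.** *With probability at least $1/2$, the following holds for all $i$, $k$, $p\le n$ and $\varepsilon\in(0,1]$. If $S$ is the set of flows present in a $k$-span of flow $i$, then*
$$|S\cap\{1,\dots,p\}|\le(1+\varepsilon)\sum_{j\le p,\ j\ne i}u_j+\frac{3\Lambda}{\varepsilon}.\tag{10}$$

*Proof.* Let $\eta=1/(48n^3)$.

**Step 1: separating pairs.** Fix $j<j'$ and condition on $\theta_j$. The round splits into at most three intervals on which both speeds are constant. Between successive stamps of $j$ in one such interval, $c_{j'}$ advances by
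$$\frac{v_{j'}}{v_j}=\frac{v_{j'}/d_j}{v_j/d_j}.$$
By Lemma 2 this is a ratio of integers with denominator at most $2n$. Hence $c_{j'}$ takes at most $6n$ values modulo 1 at the stamps of $j$.

The probability that $\theta_{j'}$ is within $2\eta$ of one of these values is at most $24n\eta$. With probability at least $1-12n^3\eta=3/4$, this happens for no pair.

**Step 2: a polynomial family of tests.** Call $B=\{r,\dots,r'\}$ a *band* if $w_{r'}\le w_r/\eta$. The round splits into at most $n+1$ intervals on which all speeds in $B$ are constant. These speeds are multiples of $d_r$, so on each interval the vector $(c_j \bmod 1)_{j\in B}$ has period $1/d_r$. In one period each of its clocks advances by at most $2w_{r'}/d_r\le4n/\eta$.

Sample the first period of each interval at $4n^2/\eta=192n^5$ equally spaced points, starting from the left end and discarding points outside the interval. Then for every real $x$ there is a sample $z$ such that
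$$c_j(x)\in[c_j(z),\,c_j(z)+1/n]\pmod 1\qquad\text{for all }j\in B.\tag{11}$$

A *test* consists of a band $B$, one of its samples $z$, and a length $\tau'=h/(nw_{r'})$ with $h\in\{1,\dots,n\}$. There are at most $288n^9$ tests, and they do not depend on the offsets.

For a given test, let $Z$ count the $j\in B$ for which $\theta_j$ lies, modulo 1, in the closed arc of length $w_j\tau'+2/n$ starting at $c_j(z)$. This is a sum of independent indicators with mean at most $\mu=2+\tau'\sum_{j\in B}w_j$. By (2), with probability at least $1-288n^9e^{-\Lambda}>3/4$, every test satisfies
$$Z\le\mu+\sqrt{2\mu\Lambda}+\Lambda\le(1+\varepsilon)\mu+2\Lambda/\varepsilon\qquad\text{for all }\varepsilon\in(0,1].\tag{12}$$

**Step 3: an arbitrary span.** Assume the conclusions of Steps 1 and 2. Let the span lie between the stamps $x$ and $x+\tau$. Split the flows $j\le p$ into three groups.

- *Flows with $w_j\tau<\eta$.* At most one of them is in $S$. If $j<j'$ both were, $c_{j'}$ would move by less than $2\eta$ between their stamps, contrary to Step 1.
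- *Flows with $w_j\tau>1$.* Each contributes at most $1=\min(1,w_j\tau)$.
- *The remaining flows.* If there are any, they form a band $B$. Take $z$ as in (11) and round $\tau$ up to a test length $\tau'$. For $j\in B$, the clock $c_j$ advances over the span by at most $(1+1/n)w_j\tau\le w_j\tau'+1/n$. So every flow in $S\cap B$ is counted by $Z$. Also, $\mu\le3+\tau\sum_{j\in B}w_j$.

Together with (12), this gives
$$|S\cap\{1,\dots,p\}|\le1+(1+\varepsilon)\Big(3+\sum_{j\le p}\min(1,w_j\tau)\Big)+\frac{2\Lambda}\varepsilon.$$
Since $k\ge(1-1/n)w_i\tau$, we have $\min(1,w_j\tau)\le u_j+1/n$. The term $j=i$ is at most 1. So the sum is at most $2+\sum_{j\le p,\,j\ne i}u_j$. The constants add up to at most $11\le\Lambda$, which proves (10). ∎

### D. Proof of Theorem 4

Assume (10). Fix $\lambda$, sizes of spread at most $\lambda$, and a $k$-span of flow $i$ whose set of flows is $S$. Put $a=1/\lambda$ and scale the sizes so that $M=1$. Then $a\le l_j\le1$ for $j\ne i$. All sums below exclude $j=i$.

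Let $X=\max(1,\sum u_jl_j)$. By Lemma 1, $X\le I_i^*(k)$. By (9),
$$\text{load of the span}\le3X+\sum_{j\in S}l_j.\tag{13}$$

**Proof of (6).** Let $\kappa=1+\varepsilon$, $z_j=\kappa u_j$ and $y=\sigma/(2-a\sigma)$. Then $0<y\le\sigma$, and (5) gives
$$1-ay=\frac{2(1-a)y\sigma}{n-1},\qquad \frac{(1-a)y\sigma^2}{n-1}=\sigma-y.\tag{14}$$

Define $g_j=a+(1-a)[1-yz_j]^+$. This sequence is non-increasing and lies in $[0,1]$. It is therefore a non-negative combination of indicators of sets $\{1,\dots,p\}$, with coefficients that sum to at most 1. Hence (10) gives
$$\sum_{j\in S}g_j\le\sum z_jg_j+3\Lambda/\varepsilon.$$
Since $0\le l_j-a\le1-a$, we also have $l_j\le g_j+yz_j(l_j-a)$. Summing over $S$, and extending the sum of the last terms to all $j\ne i$, we obtain
$$\sum_{j\in S}l_j\le\frac{3\Lambda}\varepsilon+\kappa yX+\sum z_j(g_j-ay).$$

If $yz_j\ge1$, term $j$ of the last sum is at most $az_j\le\kappa u_jl_j$. Otherwise, by (14), it equals
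$$(1-a)\,y\,z_j\Big(\frac{2\sigma}{n-1}-z_j\Big)\le\frac{(1-a)y\sigma^2}{(n-1)^2}=\frac{\sigma-y}{n-1}.$$
The last sum is thus at most $\kappa X+\sigma-y$. Using $X\ge1$ and (13),
$$\rho_\lambda(T)\le3+\kappa(\sigma+1)+3\Lambda/\varepsilon\le\sigma+\varepsilon\sigma+5+3\Lambda/\varepsilon.$$
Taking $\varepsilon=\min(1,\sqrt{\Lambda/\sigma})$ gives (6).

**Proof of (7).** Let $\rho^*=\inf_{T'}\rho_\lambda(T')$ and take any real $q>3\rho^*+1$. Put
$$A=\{j\ne i:u_j\le1/q\},\qquad b=\max\Big(1,\,a\sum u_j\Big)\le X.$$

We claim that $\sum_{j\in A}u_j<qb$. Otherwise every table $T'$ has a $k$-span with at least $qb$ entries from $A$. Select $\lfloor qb\rfloor$ of these entries, and consider new sizes: 1 for their flows and $a$ for all others. If $a=0$, use a size tending to 0.

The span then has load at least $qb-1\ge(q-1)b$. The $u_j$ of the selected flows sum to at most $b$, so Lemma 1 gives $I_i^*(k)\le1+b+b\le3b$ for the new sizes. Every table would thus have slowdown at least $(q-1)/3>\rho^*$, a contradiction.

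Now apply (10) to $A$ with $\varepsilon=1$, and use $l_j\le qu_jl_j$ outside $A$:
$$\sum_{j\in S}l_j\le2qb+3\Lambda+qX\le(3q+3\Lambda)X.$$
By (13), and letting $q\downarrow3\rho^*+1$, we get $\rho_\lambda(T)\le9\rho^*+6+3\Lambda$, which implies (7). ∎

## VII. Tightness

### A. Tightness of the Slowdown

**Theorem 5 (Lower Bound).** *For all $n\ge2$ and $\lambda\in[1,\infty]$, there are weights for which every table satisfies*
$$\rho_\lambda(T)\ge\frac{\lfloor\sigma\rfloor}{1+1/\lambda}>\sigma-2.$$

The loss already occurs at $k=1$. On a constant-rate link, it is therefore a loss in the actual worst-case waiting time of an isolated packet. The next result shows that conflicts between the flows account for at most a constant factor of it.

**Theorem 6 (Known Sizes).** *For given weights and given sizes, there is a table with $I_i^T(k)\le3I_i^*(k)$ for all $i$ and $k$.*

The table that Theorem 6 gives for equal sizes has $\rho_\lambda\le3\lambda$. Combining this with Theorems 4 and 5 and the bound $\rho_\lambda\ge1$ answers our question.

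**Corollary (Square-Root Law).** *Let $\rho(n,\lambda)$ be the supremum, over the weights of $n$ flows, of $\inf_T\rho_\lambda(T)$. Then, uniformly in $n$ and $\lambda$,*
$$\rho(n,\lambda)=\Theta(\min(\lambda,\sqrt n)).$$
*If $n\to\infty$ and $\lambda/\ln n\to\infty$, then $\rho(n,\lambda)=(1+o(1))\,\sigma(n,\lambda)$. In particular, $\rho(n,\infty)=(1+o(1))\sqrt n$.*

### B. One Speed Is Not Enough

Using the clocks $c_j(x)=w_jx$ in place of (4) gives the billiard sequences. Although (4) changes each speed by a fraction of at most $1/n$, Theorem 4 fails without this change.

**Theorem 7 (Constant Speeds).** *For every $n\ge2$, there are weights for which every table built from the clocks $c_j(x)=w_jx$ has $\rho_1(T)\ge n-1$, whatever the offsets.*

## VIII. Numerical Examples

Take the configuration of [1, Sec. VIII]: weights $22,27,28,30,30,34,41,45$, packets of 7119 bits, and a 10 Mb/s link. The values of $I_i(k)$ below are in packets. The two-speed column follows from (8) and $c_j(x')-c_j(x)\le k\max(v_j/v_i)$, and it holds for all offsets. The last column follows from Lemma 1.

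| Flow $i$ | $k$ | WRR | IWRR | Two-speed | Any table |
|---|---|---|---|---|---|
| 1 | 1 | 235 | 88 | ≤ 15 | ≥ 11 |
| 4 | 1 | 227 | 37 | ≤ 10 | ≥ 8 |
| 8 | 22 | 212 | 154 | ≤ 108 | ≥ 104 |

The worst-case wait of an isolated packet of flow 1 falls from 62.6 ms under IWRR to at most 10.7 ms. No table achieves less than 7.8 ms. The constants in Theorem 4 are too large to be informative for so few flows, and the direct bound (8) is the useful one here.

For the lower bound, take $n=101$ and $\lambda=24$, roughly the range of Ethernet frame sizes. Then $\sigma\approx8.27$. By the proof of Theorem 5, every table for the weights $(1,\dots,1,13)$ has slowdown at least $7.68$.

## IX. Conclusion

The improvement from WRR to IWRR can be continued without harming any flow, although it generally does not end in a best order. With suitable offsets, the two-speed table dominates IWRR and attains the optimal worst-case slowdown, $(1+o(1))\sqrt n$. We have not determined the second-order term, the leading constant when $\lambda=O(\ln n)$, or the best constant in Theorem 6.

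## Appendix

### A. Proof of Theorem 1

Let flow $i$ be backlogged in $(s,t]$ and receive $x$ bits there. Consider the packets of other flows that receive service in this interval. Between the first and the last of them, every visit to flow $i$ sends a complete packet. There are at most $\lfloor x/l_i^{\min}\rfloor$ such visits, so those packets belong to one $(\lfloor x/l_i^{\min}\rfloor+1)$-span. Hence $\beta(t-s)\le\psi_i^T(x)$, and (1) gives $x\ge\gamma_i^T(\beta(t-s))$.

Conversely, fix $\tau>0$, and let $x=\gamma_i^T(\beta(\tau))$ and $k=\lfloor x/l_i^{\min}\rfloor+1$. Choose a heaviest $k$-span whose first gap is non-empty. One exists, since shifting a span past an empty first gap does not reduce its load.

Keep the other queues full of maximum-size packets. Let $s$ be the time at which the scheduler, finding queue $i$ empty, enters this span. Just after $s$, give flow $i$ a large burst of minimum-size packets. Serve the aggregate at the Lipschitz rate of $\beta$ until $s$, and serve exactly $\beta(t-s)$ bits in each $(s,t]$ afterwards. As in [1], Lipschitz continuity and super-additivity make this trajectory admissible.

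If flow $i$ received more than $x$ bits by time $s+\tau$, its $k$th packet would have started. The aggregate service in $(s,s+\tau]$ would then exceed $x+I_i^T(k)=\psi_i^T(x)\ge\beta(\tau)$, a contradiction. ∎

### B. Proof of Theorem 2

For equal weights, plain round-robin meets the lower bound of Lemma 1. For $n=2$, use the clocks $c_j(x)=w_jx$. As in (8), every $k$-span has at most $\lceil u_j\rceil$ entries, and by averaging no table does better.

Now let $n\ge3$ and $w_j<w_i$, let $h$ be a third flow, and suppose that $\rho_\infty(T)=1$. In a table with $m=1$, every $w_i$-span of flow $i$ has exactly $w_h$ entries of $h$. Taking $l_h$ much larger than the other sizes shows that every $w_i$-span of $T$ has at most $w_h$ entries of $h$. By averaging, it has exactly $w_h$.

Put $k=w_i+1$. Since $u_j>w_j$, some $k$-span of $T$ has at least $w_j+1$ entries of $j$. It also contains $h$. So $I_i^T(k)>(w_j+1)l_j$ for all sizes.

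Build a table $T'$ with $m=k(w_j+1)$ as follows. Mark every $k$th gap of flow $i$. There are $(w_j+1)w_i$ marked gaps, and each $k$-span contains exactly one. Put $w_j+1$ entries of $j$ in each of $kw_j$ marked gaps, which uses all entries of $j$. This leaves $w_i-w_j\ge1$ marked gaps. Put all remaining entries in one of them. When $l_j$ is large enough, $I_i^{T'}(k)=(w_j+1)l_j<I_i^T(k)$, a contradiction. ∎

### C. Proof of Theorem 3

Both tables have $m=1$, so it suffices to compare $I_i(k)$ for $k\le w_i$. A $k$-span of the two-speed table then lies between stamps $x<x'\le x+1$. We use item 3 of Lemma 2.

If $j<i$, then $v_j\le v_i$, so $c_j(x')-c_j(x)\le\min(k,w_j)$.

If $j>i$, then $c_j-c_i$ is non-decreasing and grows by $w_j-w_i$ per round, so $c_j(x')-c_j(x)\le k+w_j-w_i$.

These bounds are integers, so by (8) they also bound $N_j$. They are the coefficients in (3). Hence $I_i^T\le I_i^{\rm IWRR}$, and the claim follows from Theorem 1. ∎

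### D. Proof of Theorem 5

Let $N=n-1$, $a=1/\lambda$ and $q=\lfloor\sigma\rfloor$, so that $1\le q\le\sqrt N$ and $aq\le1$. Take $w_1=\dots=w_N=1$ and $w_n=\lceil N/q\rceil\ge q$. We have
$$w_n(q-1)\le(N/q+1)(q-1)<N,$$
so in any table $T$ some gap of flow $n$ has at least $q$ entries.

Choose $q$ of the first $N$ flows, including the owners of $q$ of these entries. Give them size 1, and give all other flows size $a$. If $a=0$, use a size tending to 0. Then $I_n^T(1)\ge q$.

Build a table with $m=1$ by putting the $q$ large entries in different gaps of flow $n$, and then adding each small entry to a currently lightest gap. By (5), the total load is
$$q+a(N-q)=\frac Nq\Big((1-a)\frac{q^2}N+aq\Big)\le\frac Nq\le w_n.$$
A lightest gap therefore always has load at most 1, so $I_n^*(1)\le1+a$. Finally, $q/(1+a)\ge q-aq\ge q-1>\sigma-2$. ∎

### E. Proof of Theorem 6

Let $L=\sum_jw_jl_j$ and $P_j=L/w_j$. Treat entry $r$ of flow $j$, for $0\le r<w_j$, as a job of length $l_j$ with release time $rP_j$ and deadline $(r+1)P_j$. Run the jobs at unit speed without preemption, always starting a released job of earliest deadline. For $s<L$, the work released in $[0,s]$ exceeds $s$, so the jobs fill $[0,L]$. Their order is the table.

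Consider a job of flow $i$ with deadline $D$, and let $M=\max_{j\ne i}l_j$. If no earlier job has a later deadline, it ends by $D$. Otherwise, let the last such job start at time $s$. That job belongs to another flow, so its length is at most $M$. The jobs after it, up to and including ours, are released after $s$ and are due by $D$. Their total length is at most $\sum_j l_j(D-s)/P_j=D-s$. In both cases our job ends by $D+M$.

Repeat the schedule with period $L$. Then $k+1$ successive jobs of flow $i$ lie in an interval of length $(k+1)P_i+M$. Therefore, by Lemma 1,
$$I_i^T(k)\le(k+1)(P_i-l_i)+M\le2\sum_{j\ne i}u_jl_j+M\le3I_i^*(k).\qquad∎$$

### F. Proof of Theorem 7

Let $K=6n+6$. Take $w_j=K^{n+1}+K^j$ for $j<n$, and $w_n=2nK^{n+1}+K^n$. Give all packets size 1. Since $\sum_{j<n}w_j\le w_n$, we have $I_n^*(1)=1$.

Let $x=\sum_{e=1}^{n+1}x_eK^{-e}$ with digits $x_e\in\{0,\dots,K-1\}$. Then $\{w_jx\}=\{K^jx\}$ lies in $[x_{j+1}/K,(x_{j+1}+1)/K)$. Whatever the offsets, we can therefore choose the digits so that $\{w_nx-\theta_n\}$, and $\{\theta_j-w_jx\}$ for every $j<n$, lie in $(0,3/K)$.

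Flow $n$ then has no stamp in $[x,\,x+(1-3/K)/w_n]$. Every other flow has a stamp in $[x,\,x+3/(Kw_j)]$. The second interval is contained in the first, because $w_n\le(2n+1)w_j$. One gap of flow $n$ thus contains all the other flows, and $I_n^T(1)\ge n-1$. ∎
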